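# Equilibrium Counterfactuals in Regular Markets of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The long-run effect of a change to an ad auction appears only after all advertisers have adjusted their bids to one another. We estimate this effect without bias and with bounded variance, from a bounded expected number of randomized pages, whatever the number $A$ of advertisers. We assume rational advertisers with unknown but well identified values, a smoothly randomized auction with boundedly many bidders per page, a stable current equilibrium, and an equilibrium path that stays uniformly nonsingular in the maximum norm. The publisher must know how often advertisers meet and be able to choose which pages to randomize. Accuracy $\varepsilon$ then costs $O(\varepsilon^{-2})$ randomized pages, which is optimal. In large markets, a uniformly sampled traffic bucket can require $A^{1-O(1/\log(1/\varepsilon))}$ pages. Under analogous conditions, the upper bound extends, up to logarithms, to users and advertisers with arbitrary smooth responses, provided that each can be held repeatedly at a chosen exposure.

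## 1. Introduction

A learning system that serves a market changes the behavior of that market. When a publisher replaces the model that scores its ads, some advertisers revise their bids, their competitors respond, and the revisions spread to advertisers who were not directly affected. The publisher cares about the performance of the system once this process has ended.

Bottou et al. (2013) showed that the immediate effect of such a change is an expectation that can be estimated from randomized pages. With adequate exploration, accuracy $\varepsilon$ takes on the order of $\varepsilon^{-2}$ pages, however many advertisers there are. For the long-run effect, their section 7 proposes to estimate the value of each advertiser, estimate the Jacobian of the equilibrium conditions, and solve a linear system. This yields the response to an infinitesimal change. It needs ample data on every advertiser whose reaction is modeled, so the others are frozen. The authors leave the treatment of several feedback loops as an unfinished programme, and they doubt that a controlled experiment can account for users and advertisers together.

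Since the equilibrium is a nonlinear function of all these unknowns, one expects the experiment to grow with the market. We show that *the long-run effect can be measured at the same rate as the immediate effect, with a constant that does not depend on the size of the market*. The main hypothesis is a quantitative form of the one on which quasi-static analysis already rests: the equilibrium is stable at the outset and meets no singularity on the way. The other hypotheses are listed in section 2.

For computational advertising, we obtain (*i*) an exactly unbiased estimator of the equilibrium effect of a finite intervention, computed before any advertiser reacts, and (*ii*) a proof that uniform traffic buckets cannot match it. For causal inference, we obtain (*iii*) an experiment that handles user and advertiser feedback together without assuming rationality, when exposures can be imposed repeatedly. For machine learning, we obtain (*iv*) unbiased gradients of long-run objectives and (*v*) an $O(\varepsilon^{-2})$ method for smooth contractive fixed point problems. The bounds count experimental pages rather than elapsed traffic, and their constants are large.

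Section 2 describes the market and states the main result. Section 3 builds unbiased estimators of matrix products and smooth functions. Section 4 assembles them into a recursion that solves the equilibrium equations, and then reviews earlier work. Section 5 treats other feedback loops. The appendices contain the lower bounds and the handling of noisy responses.

## 2. Feedback in Large Markets

We write $\|x\|=\max_i|x_i|$ for vectors and $\|R\|=\max_i\sum_j|R_{ij}|$ for matrices. A known constant $K\ge2$ collects all regularity bounds.

### 2.1 Probes

Pages are independent and identically distributed. The context of a page determines a set $S\subset\{1,\dots,A\}$ of eligible advertisers. A parameter $s\in[0,1]$ interpolates between the current placement engine and the proposed one. The vector $\beta$ contains the changes in the logarithms of the bids, so the current state is $(s,\beta)=(0,0)$. The engine uses randomized scores to select a slate of ads and their click prices. Users see only the slate.

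To *probe* a page, the publisher displays a slate $\sigma$ drawn uniformly among the $k$ feasible slates and records the clicks $y_a$. Reweighting at the slate, as in Bottou et al. (2013, section 5.1), gives the curves

$$\hat y_a(s,\beta)=k\,y_a\,\mathrm P^{s,\beta}(\text{slate}=\sigma),\qquad 
\hat z_a(s,\beta)=k\,y_a\,\mathbb E^{s,\beta}\big[\text{price}_a\,\mathbf 1\{\text{slate}=\sigma\}\big].$$

The probability and the expectation refer to the known randomization of the engine on this page. The curves depend only on $s$ and $\beta_S$, and they are unbiased for the clicks and payments that the page would produce under $(s,\beta)$. The same construction gives a curve $\hat\ell(s,\beta)$ for a metric such as clicks, revenue, or the number of mainline ads. Any other randomization that produces such unbiased curves can be used instead. We assume that nobody reacts to the probes.

### 2.2 Rational Advertisers

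Let $Y_a=\mathbb E[\hat y_a\mid a\in S]$ and $Z_a=\mathbb E[\hat z_a\mid a\in S]$, and write $\partial_a=\partial/\partial\beta_a$. Advertiser $a$ has an unknown value $V_a$ per click and maximizes $V_aY_a-Z_a$. Following Athey and Nekipelov (2010) and Bottou et al. (2013), we describe equilibria by the first order conditions

$$F_a(s,\beta)=V_a\,\partial_aY_a(s,\beta)-\partial_aZ_a(s,\beta)=0. \tag{1}$$

The current bids satisfy them, so $V_a=\partial_aZ_a(0,0)/\partial_aY_a(0,0)$. We call the market *$K$-regular* when four conditions hold.

- **(M1)** We have $|S|\le K$. On $[0,1]\times[-K-2,K+2]^S$, the curves and their partial derivatives up to order three are continuous and bounded by a random variable $G$ with $\mathbb E[G^2\mid S]\le K^2$.
- **(M2)** For every advertiser, $\partial_aY_a(0,0)\ge1/K$.
- **(M3)** Equations (1) have a continuous solution $\beta(s)$ with $\beta(0)=0$ and $\|\beta(s)\|\le K$. The Jacobian $J(s)=\partial_\beta F(s,\beta(s))$ satisfies $\|J(s)^{-1}\|\le K$.
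- **(M4)** For all $\lambda\ge0$, $\|(\lambda I-J(0))^{-1}\|\le K$.

The smoothness in (M1) comes from the score noise, for instance log-normal multipliers, so the auction rule itself may be discontinuous. Condition (M2) says that bids affect clicks on the pages where the advertiser is eligible. These pages may be arbitrarily rare. Condition (M4) follows from stability of the current equilibrium under gradient adjustment of the bids, in the form $\int_0^\infty\|e^{tJ(0)}\|\,dt\le K$.

A negative dominant diagonal with margin $1/K$ implies both matrix bounds, but dominance is not required. Each advertiser may have any number of competitors. We want to answer the following question:

> *What would the metric have been if the engine had been moved slowly from $s=0$ to $s=1$ and every advertiser had kept its bid in equilibrium?*

The answer is $Y^*=\mathbb E\,\hat\ell(1,\beta(1))$.

### 2.3 Traffic Buckets

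The usual experiment probes a uniform sample of the traffic. Its size must be almost proportional to the number of advertisers.

**Proposition 1 (Lower bounds).** *There are absolute constants $K,C,c>0$ and, for every $A$, a family of $K$-regular generalized second price markets with $A$ advertisers that has the following property. Let $\varepsilon\le c$. Suppose that a design uses at most $n$ probes and estimates $Y^*$ within $\varepsilon$, with probability at least $2/3$, throughout the family.*

*(a) Then $n\ge c\,\varepsilon^{-2}$.*

*(b) If $A\ge5\varepsilon^{-2}$ and the probed pages are an independent sample of the traffic, then $n\ge\frac15A^{1-C/\log(1/\varepsilon)}$.*

*Both bounds hold whichever slates are displayed, and even if the law of the ordinary traffic, clicks included, is known.*

Appendix A gives the proof.

### 2.4 Choosing the Pages

Eligibility is visible without any experiment. We therefore assume that the publisher knows the frequencies $\mathrm P(b\in S\mid a\in S)$. A *targeted design* may probe the next page, or the next page on which one or two specified advertisers are eligible. Each request may depend on earlier results.

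**Theorem 2 (Equilibrium counterfactuals).** *There is a constant $C$, depending only on $K$, and a targeted design that returns, in every $K$-regular market, an estimate $\widehat Y$ with*

$$\mathbb E\,\widehat Y=Y^*,\qquad \operatorname{var}\widehat Y\le C,\qquad \mathbb E[\text{number of probes}]\le C.$$

*For $\varepsilon,\delta\in(0,1)$, a targeted design with at most $C\varepsilon^{-2}\log(2/\delta)$ probes estimates $Y^*$ within $\varepsilon$ with probability at least $1-\delta$.*

The constant involves neither $A$, nor the traffic shares, nor the pattern of competition. Independent repetitions of $\widehat Y$ can be treated like the observations of an ordinary randomized trial. In particular, their sample mean and variance give the usual central limit confidence interval.

## 3. Unbiased Building Blocks

The proof uses little of the auction, so we first isolate what it needs.

### 3.1 Systems of Records

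Let $x=(x_i)_{i\in\mathcal I}$ be a finite vector of unknowns. A *record* consists of a set $S\subset\mathcal I$ and a function $h(s,x)$ that depends on $x$ only through $x_S$. Each index $i$ has an unknown law $P_i$ of records, under which $i\in S$. The equations are

$$H_i(s,x)=\mathbb E_{P_i}h(s,x)=0 .$$

One more law $P_0$ describes the metric. The numbers $W_{ij}=P_i(j\in S)$ are known. At unit cost, we can draw a record from $P_0$, from $P_i$, or from $P_i(\cdot\mid j\in S)$ when $W_{ij}>0$. Drawing a record reveals $S$. Each evaluation of its function also has unit cost.

The system is *$K$-regular* under the following conditions.

- **(R1)** We have $|S|\le K$. On $[0,1]\times\mathbb R^S$, the function $h$ and its partial derivatives up to order two are continuous and bounded by $G$, with $\mathbb E[G^2\mid S]\le K^2$.
- **(R2)** There is a continuous solution $x(s)$ with $\|x(s)\|\le K$. The matrix $D(s)=\partial_xH(s,x(s))$ satisfies $\|D(s)^{-1}\|\le K$.
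- **(R3)** For all $\lambda\ge0$, $\|(\lambda I+D(0))^{-1}\|\le K$.
- **(R4)** We have an unbiased estimator of each $x_i(0)$ with second moment and expected cost at most $K$.

**Theorem 3 (Regular systems).** *In a $K$-regular system, each coordinate $x_i(1)$ and the metric $\mathbb E_{P_0}h(1,x(1))$ have unbiased estimators whose second moments and expected costs are bounded by a function of $K$.*

### 3.2 Cheap Quantities

Call a family of numbers *cheap* if we have an unbiased estimator of each member, with a common bound on the second moments and expected costs. The numbers may depend on the unknown laws, but the estimators may use only the operations above. Repeated calls always use fresh randomness. Averaging makes the variance as small as we like at a larger bounded cost.

Every construction below has bounds that depend only on $K$, on stated tolerances, and on the bounds of its inputs. The final proof uses a number of constructions, and tolerances, determined by $K$.

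A matrix $R$ is *cheap* if $R_{ij}=N_{ij}r_{ij}$, where $N$ is a known nonnegative matrix with bounded row sums and the family $(r_{ij})$ is cheap.

**Lemma 4 (Matrices).**

*(a) The identity is cheap. Sums, differences and products of cheap matrices are cheap.*

*(b) Let $R$ be cheap and $\eta>0$. Given a row $i$, we can draw an index $j$ and a weight $w$, with bounded expected cost and bounded $\mathbb Ew^2$, such that*

$$\mathbb E[w\,z_j]=(Rz)_i\ \text{ for every vector } z,\qquad \mathbb E|w|\le\|R\|+\eta. \tag{2}$$

*In particular, $Rz$ is cheap when $z$ is cheap.*

**Proof.** (a) For $R\pm R'$, use the known matrix $N+N'$ and the corresponding weighted combination of $r_{ij}$ and $r'_{ij}$. For $RR'$, use $NN'$. Given both endpoints $i$ and $k$, draw an intermediate index $j$ with probability $N_{ij}N'_{jk}/(NN')_{ik}$. Then multiply independent estimates of $r_{ij}$ and $r'_{jk}$.

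(b) Let $n_i=\sum_jN_{ij}$, and return $w=0$ if $n_i=0$. Otherwise draw $j$ with probability $N_{ij}/n_i$. Keeping $j$ fixed, let $w$ be $n_i$ times the mean of $m$ estimates of $r_{ij}$. This gives the identity in (2) and a bound on $\mathbb Ew^2$. Moreover,
$$\mathbb E|w|\le\sum_jN_{ij}\big(|r_{ij}|+Cm^{-1/2}\big)\le\|R\|+\eta$$
for a large enough constant $m$. To estimate $(Rz)_i$, multiply $w$ by a fresh estimate of $z_j$. ∎

This is where the known frequencies are needed. A polynomial in several matrices can have a small norm because large contributions of opposite signs cancel. A single random path does not see this cancellation. Averaging over paths *with the same two endpoints* does, so the mean absolute weight in (2) is governed by the true norm.

### 3.3 Rare Corrections

An *oracle* for a vector $x$ answers the request $j$ with a fresh draw from a fixed law of mean $x_j$ and variance at most one. For $\tau\in(0,1]$, a *$\tau$-pilot* for $x$ is a random vector $p$ with independent coordinates and $\mathbb E|p_j-x_j|^4\le(4\tau)^4$. We only ever generate the few coordinates that we need.

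An oracle provides a pilot with $O(\tau^{-2})$ calls per coordinate. Take the median of five means of $\lceil\tau^{-2}\rceil$ answers. The error exceeds $t\tau$ only if three of the means err by that much, which has probability at most $10t^{-6}$ by Chebyshev's inequality. Its fourth moment is therefore at most $21\tau^4$.

Call $x$ *approximable* if, for every $\tau>0$, some cheap vector lies within $\tau$ of $x$. The bounds of that vector may depend on $\tau$. Applying the median construction to it gives a $\tau$-pilot for $x$ at bounded cost per coordinate, since $1+21^{1/4}<4$.

Let $g$ be a function of at most $K$ coordinates, bounded by $G$ together with its partial derivatives up to order two. With $\mathbf 1_j$ the $j$th basis vector, define

$$d_j=\frac{g(m+\tau\mathbf 1_j)-g(m)}{\tau},\qquad \Lambda_\tau(m;x)=g(m)+\sum_jd_j\,(x_j-m_j).$$

The function $\Lambda_\tau(m;\cdot)$ is affine and takes at most $K+1$ evaluations of $g$. Writing $C_0$ for constants that depend only on $K$, Taylor's formula gives

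$$|d_j-\partial_jg(x)|\le C_0G\,(\tau+\|m-x\|),\qquad |\Lambda_\tau(m;x)-g(x)|\le C_0G\,(\tau+\|m-x\|)^2. \tag{3}$$

The norms in (3) involve only the coordinates on which $g$ depends. The next lemma removes the linearization error while almost never consulting the oracle.

**Lemma 5 (Rare corrections).** *Given an oracle and a $\tau$-pilot $p$ for $x$, we can generate $\Delta$ such that*

$$\mathbb E\Delta=g(x)-\mathbb E\Lambda_\tau(p;x),\qquad \mathbb E\Delta^2\le C_0G^2\tau,\qquad \mathbb E[\text{oracle calls}]\le C_0\tau.$$

*This takes at most one draw of $p$ and $2K+2$ evaluations of $g$. All oracle requests are chosen before any answer is seen.*

**Proof.** Let $\tau_l=2^{-l}\tau$. Let $m_0=p$, and for $l\ge1$ let $m_l$ be the $\tau_l$-pilot built from the oracle. Select level $l\ge1$ with probability $\tau_l^3$. With the remaining probability, return $\Delta=0$.

At level $l$, generate independently $m_l$, $m_{l-1}$, and a vector $\bar x$ of means of $\lceil\tau_l^{-2}\rceil$ oracle answers. Return $\Delta=\tau_l^{-3}\Delta_l$, where
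$$\Delta_l=\Lambda_{\tau_l}(m_l;\bar x)-\Lambda_{\tau_{l-1}}(m_{l-1};\bar x).$$
If $d$ and $d'$ are the two slope vectors, then
$$\Delta_l=\big[\Lambda_{\tau_l}(m_l;x)-\Lambda_{\tau_{l-1}}(m_{l-1};x)\big]+(d-d')\cdot(\bar x-x).$$
By (3) and the fourth moments of the pilots, the bracket has second moment at most $C_0G^2\tau_l^4$. The last term has mean zero and obeys the same bound, because its two factors are independent. Hence
$$\mathbb E\Delta^2\le\sum_{l\ge1}\tau_l^{-3}\,C_0G^2\tau_l^4= C_0G^2\tau.$$
The sum $\mathbb E\Delta=\sum_l\mathbb E\Delta_l$ telescopes, and $\mathbb E\Lambda_{\tau_l}(m_l;x)\to g(x)$ by (3). The expected number of calls is at most $\sum_l\tau_l^3\,C_0\tau_l^{-2}= C_0\tau$. ∎

From now on, $\Lambda_\tau$ is formed with $g=h(s,\cdot)$ whenever a record has been drawn.

**Lemma 6 (Smooth maps).** *Assume (R1) and fix $s$.*

*(a) If $x$ is cheap, then so are $H(s,x)$, $\mathbb E_{P_0}h(s,x)$, and $g(x)$ for any known $g$ as above with bounded $G$.*

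*(b) If $x$ is approximable and $p$ is its $\tau$-pilot, there are a cheap vector $c$ and a cheap matrix $D^\tau$ such that*

$$\mathbb E_{P_i}\Lambda_\tau(p;z)=c_i+(D^\tau z)_i\ \text{ for all }z,\qquad \|D^\tau-\partial_xH(s,x)\|\le C_0\tau.$$

*The expectation covers both the record and the pilot.*

**Proof.** (a) Averaging turns the estimators of $x$ into an oracle. Draw a record if needed, a $1$-pilot $p$, and fresh oracle answers $X$. Return $\Lambda_1(p;X)+\Delta$, with $\Delta$ from Lemma 5. Given the record, this has mean $g(x)$ and second moment at most $C_0G^2$.

(b) Take $c_i=\mathbb E_{P_i}\Lambda_\tau(p;0)$ and $D^\tau_{ij}=W_{ij}\,\mathbb E_{P_i}[d_j\mid j\in S]$. One record and one pilot estimate either expectation with bounded second moment, and $W$ has row sums at most $K$. For the norm bound, sum the first inequality of (3) over $j\in S$ and take expectations. ∎

## 4. Solving for the Equilibrium

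Lemmas 4 and 6 allow any fixed number of iterations of an equilibrium solver. Each iteration can multiply the cost, so they do not allow us to pass to the limit. We instead build a procedure that calls itself less than once on average.

### 4.1 A Recursion That Dies Out

**Lemma 7 (Fixed points).** *Assume (R1). Suppose that $H(s,x^*)=0$, that $x^*$ is approximable, and that a cheap matrix $B$ satisfies $\|I-B\,\partial_xH(s,x^*)\|\le\rho$ for a known $\rho<1$. Then $x^*$ is cheap, with bounds that also depend on $\rho$.*

**Proof.** Let $\gamma=(1-\rho)/8$. Apply Lemma 6(b) to $x^*$, with a tolerance $\tau$ chosen below, and put
$$\bar\Delta_k=\mathbb E_{P_k}\big[h(s,x^*)-\Lambda_\tau(p;x^*)\big],\qquad R=I-BD^\tau.$$
Then $0=H(s,x^*)=c+D^\tau x^*+\bar\Delta$. Multiplying by $B$ shows that, for every vector $x^\circ$,

$$x^*=-B\bar\Delta+R\,(x^*-x^\circ)+(Rx^\circ-Bc). \tag{4}$$

Suppose for the moment that we have an oracle for $x^*$. We estimate coordinate $i$ of the three terms independently, fixing the tolerances in the order in which they appear.

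*First term.* Draw $(k,w)$ from row $i$ of $B$, using Lemma 4(b) with $\eta=1$. Draw a record from $P_k$, generate $\Delta$ by Lemma 5, and return $-w\Delta$. This is unbiased. Its second moment and its expected number of oracle calls are at most $C\tau$, with $C$ independent of $\tau$. Fix $\tau$ so that both are at most $\gamma$ and so that $\|R\|\le\rho+\gamma$. The cheap matrix $R$ is now fixed.

*Second term.* Draw $(j,w)$ from row $i$ of $R$, with $\mathbb E|w|\le\rho+2\gamma$ and $\mathbb Ew^2\le C_R$. Choose a cheap vector $x^\circ$ within $\kappa$ of $x^*$, and estimators of its coordinates with variance at most $\kappa^2$. Let $Z$ be an oracle answer for $x_j^*$ minus an estimate of $x_j^\circ$. Given $j$,
$$|\mathbb EZ|\le\kappa,\qquad \mathbb EZ^2\le1+2\kappa^2.$$
Draw a Poisson number $M$ of mean $|w|$ and return $\operatorname{sign}(w)(Z_1+\dots+Z_M)$, with independent copies of $Z$. This is unbiased by (2). Given $(j,w)$, its second moment is $|w|\,\mathbb EZ^2+w^2(\mathbb EZ)^2$. Its overall second moment is therefore at most
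$$(\rho+2\gamma)(1+2\kappa^2)+C_R\kappa^2\le\rho+3\gamma$$
once $\kappa$ is small enough. It makes at most $\rho+2\gamma$ oracle calls on average.

*Third term.* This vector is cheap by Lemma 4. Average its estimator until the variance is at most $\gamma$. No oracle call is needed.

The sum of the three estimates has mean $x^*_i$ and variance at most $\rho+5\gamma<1$. We have thus turned any oracle for $x^*$ into a new oracle for $x^*$. The new one calls the old one at most $\rho'=\rho+3\gamma<1$ times on average, and its other costs have bounded expectation.

Now answer every oracle call by running the procedure itself. The requests made by a call do not depend on the answers it receives, so they define a random tree. Generation $d$ of this tree has expected size at most $\rho'^{\,d}$. The tree is almost surely finite, its expected size is at most $1/(1-\rho')$, and the total expected cost is bounded. Let $X$ be the output.

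For the analysis, let $X^{(d)}$ be the output obtained with the same randomness when the calls at depth $d$ are answered by the exact coordinates of $x^*$. Exact answers form an oracle. By induction on $d$, the variable $X^{(d)}$ has mean $x_i^*$ and variance at most one. It equals $X$ as soon as $d$ exceeds the depth of the tree. The sequence $X^{(d)}$ thus converges almost surely and is bounded in $L^2$. Uniform integrability gives $\mathbb EX=x_i^*$, and Fatou's lemma gives $\operatorname{var}X\le1$. ∎

### 4.2 Following the Path

It remains to supply the approximations and the matrix $B$. We obtain both by following the quasi-static path in a bounded number of steps. The steps take place inside the estimator, and the real market does not move.

**Proof of Theorem 3.** By (R1), a constant $C_1\ge1$ depending only on $K$ bounds $\|\partial_xH\|$, $\|\partial_sH\|$, and the Lipschitz constant of $\partial_xH$ for the distance $|s-s'|+\|x-x'\|$. By (R2) and the implicit function theorem, $x(s)$ is $KC_1$-Lipschitz.

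Call $B$ a *preconditioner* of an invertible matrix $D$ if $B$ is cheap and $\|I-BD\|\le1/8$. Then $\|B\|\le2\|D^{-1}\|$, however costly $B$ is to sample. This keeps the step sizes below from shrinking.

*Refinement.* Suppose that cheap matrices $\tilde D$ approximate $D$ to any accuracy, and that a cheap $B$ satisfies $\|I-BD\|\le1/4$. The matrix $B'=(2I-B\tilde D)B$ is cheap, and
$$I-B'D=(I-BD)^2+B(\tilde D-D)BD.$$
The norm of this matrix is at most $\frac1{16}+\frac54\|B\|\,\|\tilde D-D\|$. Hence $B'$ is a preconditioner of $D$ when $\tilde D$ is accurate enough.

*The initial preconditioner.* Let $D_t=(1-t)I+tD(0)$ and $K'=2K(1+C_1)$. Then $\|D_t^{-1}\|\le K'$ on $[0,1]$. This follows from the Neumann series when $t\le1/(2+2C_1)$, and from (R3) otherwise. By (R4) and Lemma 6(b), cheap matrices approximate each $D_t$.

The identity is a preconditioner of $D_0$. If $B$ is a preconditioner of $D_t$ and $|t'-t|\le1/(16K'(1+C_1))$, then $\|I-BD_{t'}\|\le1/4$, and refinement gives a preconditioner of $D_{t'}$. A bounded number of steps leads to a preconditioner of $D_1=D(0)$.

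*One step along the path.* Fix $\zeta>0$ with $2KC_1(1+2KC_1)\zeta\le1/8$. Suppose that $x(s)$ is cheap and that $B$ is a preconditioner of $D(s)$. Let $s'=\min(1,s+\zeta)$ and
$$T(x)=x-B\,H(s',x).$$
The ball of radius $KC_1\zeta$ around $x(s')$ contains $x(s)$. On this ball,
$$\|\partial_xT\|\le\tfrac18+2KC_1(\zeta+2KC_1\zeta)\le\tfrac14 .$$
Since $T$ fixes the center of the ball, $\|T^m(x(s))-x(s')\|\le4^{-m}KC_1\zeta$. Each iterate is cheap by Lemmas 4 and 6(a), so $x(s')$ is approximable. Lemma 7 with $\rho=1/4$ shows that it is cheap. Lemma 6(b) and refinement then give a preconditioner of $D(s')$.

After $\lceil1/\zeta\rceil$ steps, $x(1)$ is cheap. The metric is cheap by Lemma 6(a). ∎

### 4.3 Back to the Auction

**Proof of Theorem 2.** Take two unknowns $(v_a,\beta_a)$ per advertiser. A probe of a page with $a\in S$ provides the records for these two unknowns, respectively
$$v_a\,\partial_a\hat y_a(0,0)-\partial_a\hat z_a(0,0)\qquad\text{and}\qquad \partial_a\hat z_a(s,\beta)-v_a\,\partial_a\hat y_a(s,\beta).$$
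A probe of an unrestricted page provides the metric record $\hat\ell$. The index set of a record consists of the unknowns of all eligible advertisers. Thus $W$ is known, and each draw allowed in section 3.1 takes one targeted probe.

By (M1) and (M2), $|V_a|\le K^2$. Multiply the records by a fixed smooth cutoff in each of their coordinates. Choose the cutoffs equal to one for $|\beta_b|\le K+1$ and $|v_b|\le K^2+1$, and zero one unit further out. This gives (R1) with a larger constant and does not alter the equations near the path $x(s)=(V,\beta(s))$.

Let $\Gamma(s)$ be the diagonal matrix with entries $\partial_aY_a(s,\beta(s))$. Then
$$D(s)=\begin{pmatrix}\Gamma(0)&0\\-\Gamma(s)&-J(s)\end{pmatrix}.$$
Since $\|\Gamma(s)\|\le K$, block inversion and (M2)–(M4) give (R2) and (R3).

For (R4), we have $\beta(0)=0$. Both $\partial_aZ_a(0,0)$ and $\partial_aY_a(0,0)$ are estimated without bias by one probe. Apply Lemma 6(a) to a smooth compactly supported function equal to $z/y$ on $[-K,K]\times[1/K,K]$. It follows that $V$ is cheap. Theorem 3 now gives the first claim.

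For the second claim, let $C$ bound the variance and the expected cost. Average a batch of $n=\lceil8C/\varepsilon^2\rceil$ runs, returning zero if the batch would cost more than $8Cn$. By the inequalities of Chebyshev and Markov, the result is within $\varepsilon$ of $Y^*$ with probability at least $3/4$. By Hoeffding's inequality, the median of $\lceil8\log(1/\delta)\rceil$ batches fails with probability at most $\delta$. ∎

### 4.4 Related Work

Existing guarantees for equilibrium effects typically reduce the market to a few aggregate quantities. Chawla, Hartline and Nekipelov (2016) use symmetric bidders. Wager and Xu (2021) use a mean field, and Munro, Kuang and Wager (2025) a fixed number of prices. Liao and Kroer (2023) fix the number of buyers. Two-sided randomization reduces interference bias in mean field models (Johari et al., 2022; Chawla and Syrgkanis, 2026). Bias corrections for estimating equations allow many unknowns, but need more observations than unknowns (Lin et al., 2024; Bonhomme, Jochmans and Weidner, 2024). Theorem 2 allows arbitrarily many heterogeneous, interacting advertisers at a fixed budget. In exchange, it selects the pages.

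Several of our tools come from numerical analysis. Random walk solvers for linear systems go back to von Neumann and Ulam (Forsythe and Leibler, 1950); Andoni, Krauthgamer and Pogrow (2019) give sublinear algorithms for symmetric diagonally dominant systems. Cancelling signed contributions at a common endpoint is familiar in quantum Monte Carlo (Booth, Thom and Alavi, 2009). Section 4.2 combines numerical continuation with the matrix iteration of Schulz (1933). The randomized telescoping sum in Lemma 5 follows Rhee and Glynn (2015) and Blanchet and Glynn (2015).

The closest results concern nested expectations. Syed and Wang (2023) obtain unbiased estimators at the Monte Carlo rate for a fixed nesting depth, whereas an equilibrium has infinite depth. For contractive Bellman equations, Kearns, Mansour and Ng (2002) remove the dependence on the number of states, and Beck et al. (2023) obtain a cost polynomial in $1/\varepsilon$. Grill et al. (2019) obtain $\tilde O(\varepsilon^{-4})$ in the smooth case by linearizing around a pilot, an idea that we also use. What we add is the subcritical recursion of Lemma 7, which gives exact unbiasedness and the exponent two at infinite depth, and the sampled preconditioner, which removes the need for a contraction.

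## 5. Other Feedback Loops

### 5.1 Users and Advertisers Together

Rationality let us infer reactions without observing them. It can be dropped when the reactions of single participants can be observed.

Let participant $i$, a user or an advertiser, have an exposure $e_i$ and an action $\alpha_i$, each of dimension at most $K$. For a user these could be the ad load and the visit rate. For an advertiser they could be the price per click and the bid. With $S$ now the set of participants involved in a page, the equilibrium equations are

$$\alpha_i-\varphi_i(e_i)=0,\qquad e_i-\mathbb E\big[\hat g_i(s,\alpha_S)\mid i\in S\big]=0. \tag{5}$$

A probe supplies the curves $\hat g_i$ and a metric curve $\hat\ell(s,\alpha_S)$. The responses $\varphi_i$ are unknown and unrelated to one another.

A *trial* holds one participant at a chosen exposure $e$ until its behavior settles. It returns $\varphi_i(e)$ plus fresh centered noise of variance at most $K$ per coordinate. We assume that trials can be repeated and do not affect later trials or probes. Current actions can be observed with the same kind of noise. Pages are targeted as in section 2.4, with known frequencies for pairs of participants.

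**Theorem 8 (Arbitrary smooth responses).** *Suppose that $|S|\le K$. On the box $\|e\|,\|\alpha\|\le K+2$, suppose that every exposure can be imposed and that the curves and the $\varphi_i$ satisfy the bounds of (R1). Suppose that (5) satisfies (R2) and (R3) along a path starting at the current equilibrium. Then, for $\varepsilon,\delta\in(0,1)$, the metric at the end of the path can be estimated within $\varepsilon$, with probability at least $1-\delta$, from*

$$C\,\varepsilon^{-2}\log^3(2/\varepsilon)\,\log(2/\delta)$$

*probes and trials, where $C$ depends only on $K$. If trials are noiseless, the conclusions of Theorem 2 hold with trials counted as probes.*

**Proof.** Treat each coordinate of $\alpha_i-\varphi_i(e_i)$ as a deterministic record, evaluated by a trial. The other records come from probes. Apply cutoffs as in section 4.3. The current actions are cheap by observation, and the current exposures are then cheap by Lemma 6(a). Theorem 3 gives the noiseless case, because its proof evaluates records but never their derivatives. Appendix B handles the noise. ∎

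The matrix bounds in (R2) and (R3) hold, for example, when the response Jacobians have norm at most one and the exposure Jacobian has norm at most $\rho<1$. In that case $D=I-M$ with $\|M\|\le1$ and $\|M^2\|\le\rho$, so the Neumann series bounds the inverses by $2/(1-\rho)$.

Theorem 8 recovers the quantity that a simultaneous split of users and advertisers is meant to measure, without dividing the market into isolated parts.

### 5.2 Learning

**Corollary 9 (Long-run gradients).** *In a $K$-regular market, let the proposed engine depend on a further scalar parameter $\theta$, and let (M1) hold for derivatives in $(s,\beta,\theta)$ up to order four. Then Theorem 2 also holds for the total derivative $dY^*/d\theta$, which includes the reaction of the bids.*

**Proof.** To the system of section 4.3, add unknowns $\Xi_i$ with records $\sum_j\Xi_j\,\partial_jh+s\,\partial_\theta h$, suitably cut off. The solution $\Xi(s)=-sD(s)^{-1}\partial_\theta H$ is bounded and starts at zero. The new Jacobian is block triangular, with two diagonal blocks $D(s)$ and a bounded off-diagonal block. The enlarged system is therefore regular. Since $\Xi(1)=dx(1)/d\theta$, it suffices to apply Theorem 3 with the metric record $\partial_\theta\hat\ell+\sum_j\Xi_j\,\partial_j\hat\ell$. ∎

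When the engine does not depend on $s$, this derivative is the equilibrium response of Bottou et al. (2013, section 7.3), with no advertiser frozen. In general, the corollary supplies unbiased stochastic gradients of the long-run objective at engines that have never been deployed.

### 5.3 Contractive Systems

When the records contract on average, neither the frequencies $W$ nor the requests for pairs are needed.

**Corollary 10 (Contractions).** *Let $T_i(x)=\mathbb E_{P_i}g(x)$, with records $g$ satisfying (R1). Suppose that $T$ maps the box $\|x\|\le K$ into itself, and that $\mathbb E_{P_i}\sum_j|\partial_jg(x)|\le\rho<1$ on this box. Then its fixed point in the box is cheap, with bounds depending on $K$ and $\rho$, using only unconditioned draws from the $P_i$.*

**Proof.** The iterates $T^m(0)$ are cheap by Lemma 6(a) and converge geometrically. Apply Lemma 7 with $B=I$ and $h=x_i-g$, cut off away from the box.

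That proof uses $R$ only through a sampler satisfying (2), which we now construct directly. Draw a record from $P_i$ and a pilot, and form the slope vector $d$ of $h$. Let $r=\mathbf 1_i-d$. Draw $j$ with probability proportional to $|r_j|$ and set $w=\operatorname{sign}(r_j)\sum_k|r_k|$, or $w=0$ if $r=0$. This samples row $i$ of $R$ with bounded $\mathbb Ew^2$. By (3), $\mathbb E|w|\le\rho+C_0\tau$, which suffices for small $\tau$. ∎

Consider, for instance, a discounted, entropy-regularized Markov decision process with bounded rewards and boundedly many actions. One simulated transition is a record for the soft Bellman equation. An optimal regularized action value can thus be estimated within $\varepsilon$ from $O(\varepsilon^{-2})$ transitions, for any finite number of states. This improves on the $\tilde O(\varepsilon^{-4})$ bound of Grill et al. (2019).

### 5.4 Discussion

A request for a rare advertiser may wait through many ordinary pages. By Proposition 1(b), some waiting is unavoidable, since even probing every page of a short period is insufficient. The bounds also ignore computations on the known matrices.

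The constants compound at every step of section 4.2, and we have not tried to make them practical. Regularity is assumed rather than tested. It excludes folds of the equilibrium path and kinks, such as advertisers who leave the market or reach a bid cap. Whether the rate survives such kinks remains open.

## 6. Conclusion

In a regular market, measuring the long-run effect of an intervention does not require learning about every participant. A publisher who knows who meets whom, and who chooses where to randomize, can obtain an unbiased measurement from a bounded expected number of pages. Long-run effects then have the same $\varepsilon^{-2}$ experimental cost as immediate effects, whereas the cost with a uniform bucket can grow almost linearly with the market.

## Appendices

### A. Proof of Proposition 1

**The markets.** Each page has one eligible advertiser, chosen uniformly. All current bids equal one. The log score is $\beta+\xi$, with $\xi$ standard normal. The sidebar has log reserve $-\frac12$ and click probability $\frac12$. A mainline position is open with probability $s$. It has log reserve $\frac12$ and an unknown click probability $u_a\in[\frac12,1]$.

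The ad takes the best open position whose reserve it clears. Each click costs the smallest bid that would have kept this position. The metric is the number of mainline ads per page. At $s=0$ the mainline is closed, so ordinary traffic carries no information on the $u_a$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Dropping the index $a$,

$$Y=\tfrac12\Phi(\beta+\tfrac12)+s(u-\tfrac12)\Phi(\beta-\tfrac12),$$
$$Z=\tfrac12\int_{-\infty}^\beta e^t\phi(t+\tfrac12)\,dt+s\big(u-\tfrac1{2e}\big)\int_{-\infty}^\beta e^t\phi(t-\tfrac12)\,dt.$$

Hence $V=1$. Since $\phi(\beta+\frac12)=e^{-\beta}\phi(\beta-\frac12)$,
$$F=\tfrac12\phi(\beta-\tfrac12)\Big[e^{-\beta}-1+s(2u-1)-s(2u-e^{-1})e^{\beta}\Big].$$

The bracket decreases strictly in $\beta$. It is positive at $-\log2$ and nonpositive at $0$. Its unique zero $\beta(s)\in(-\log2,0]$ is therefore the globally optimal bid. The Jacobian is diagonal, with entries at most $-\phi(1.2)/2$. There are three slates, and their probabilities and expected prices are smooth. Conditions (M1)–(M4) thus hold with an absolute $K$.

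At $s=1$, the equilibrium $b(u)$ is negative, has a positive derivative in $u$, and satisfies $u=U(b(u))$, where
$$U(\beta)=\frac{2-e^{-\beta}-e^{\beta-1}}{2(1-e^\beta)}.$$
The target is $Y^*=A^{-1}\sum_a\psi(u_a)$, with $\psi(u)=\Phi(b(u)-\frac12)$.

**Part (a).** Compare the market where all $u_a=\frac34$ with the market where all $u_a=\frac34+C\varepsilon$. Since $\psi'$ is bounded below, their targets differ by more than $2\varepsilon$ for a suitable $C$. Each probe contributes $O(\varepsilon^2)$ to the Kullback–Leibler divergence between the two experiments. The chain rule and Pinsker's inequality give $n\ge c\varepsilon^{-2}$.

**Polynomial approximation.** Let $E_L$ be the error of the best uniform approximation $q$ of $\psi$ on $[\frac12,1]$ by a polynomial of degree less than $L$. We claim that $E_L\ge c_1^L$ for all $L\ge1$, with an absolute $c_1\in(0,1)$.

The set $\Sigma=b([\frac12,1])$ is a nondegenerate segment of the negative axis. Fix a closed rectangle in $\{\operatorname{Re}\beta<0\}$ whose interior contains $\Sigma$ and $\Sigma+2\pi\mathrm i$. The function
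$$f(\beta)=\Phi(\beta-\tfrac12)-q(U(\beta))$$
is holomorphic near this rectangle, and $|f|\le E_L\le1$ on $\Sigma$.

A polynomial of degree less than $L$ that is bounded by two on $[\frac12,1]$ is bounded by $C^L$ on any fixed compact set, by Bernstein's lemma. Thus $|f|\le C^L$ on the rectangle. The two-constants theorem now gives $|f(z)|\le E_L^{\vartheta}C^L$ at an interior point $z\notin\Sigma$. Here $\vartheta>0$ is the harmonic measure of $\Sigma$ seen from $z$ in the slit rectangle (see Ransford, 1995, for both results).

Since $\phi$ is not $2\pi\mathrm i$-periodic, the identity theorem provides $\beta_0\in\Sigma$ such that
$$d_0=\big|\Phi(\beta_0-\tfrac12+2\pi\mathrm i)-\Phi(\beta_0-\tfrac12)\big|>0.$$
The function $U$ is $2\pi\mathrm i$-periodic. Therefore $d_0=|f(\beta_0+2\pi\mathrm i)-f(\beta_0)|\le2E_L^\vartheta C^L$, which proves the claim.

**Part (b).** We use moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2016). By the duality for best uniform approximation, there are two probability measures on $[\frac12,1]$ whose moments of order less than $L$ agree and whose means of $\psi$ differ by $2E_L$. Take the largest $L$ with $c_1^L\ge4\varepsilon$. For small $\varepsilon$, we have $L\ge\log(1/\varepsilon)/C$.

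Draw the $u_a$ independently from one measure or the other. The two means of $Y^*$ differ by at least $8\varepsilon$. Under either prior, $Y^*$ lies within $\varepsilon$ of its mean with probability at least $1-1/(4A\varepsilon^2)\ge19/20$. The estimator therefore yields a test whose two error probabilities sum to at most $23/30$. The total variation distance between the two laws of the data must exceed $1/5$.

Condition on the advertisers of the $n$ pages, and let $n_a$ count the pages of advertiser $a$. Apart from a factor free of $u$, the likelihood is a product of polynomials in the $u_a$ of degrees at most $n_a$. The two conditional laws thus coincide when all $n_a<L$. It follows that
$$\tfrac15\le\mathrm P\big(\max_an_a\ge L\big)\le A\,(n/A)^L ,$$
and hence $n\ge\frac15A^{1-1/L}$. ∎

### B. Noisy Evaluations

Suppose that each evaluation of a record carries fresh centered noise of variance at most $K$. We complete the proof of Theorem 8.

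Outside Lemma 5, we use single noisy evaluations. The estimators in Lemma 6 are linear in these evaluations, so their means do not change. Their second moments increase by amounts that depend only on $K$ and $\tau$. This is harmless, because Lemma 7 fixes $\tau$ before using these moments.

Inside Lemma 5, replace each evaluation at level $l$ by the mean of $n_l=\lceil l^2\tau^{-1}\tau_l^{-3}\rceil$ evaluations. The coefficient of an evaluation in $\Delta_l$ is at most $C_0(1+\|\bar x-m\|/\tau_l)$, where $m$ is the relevant pilot. This has second moment at most $C_0$. The noise therefore leaves $\mathbb E\Delta$ unchanged and increases $\mathbb E\Delta^2$ by at most
$$\sum_{l\ge1}C_0\,\tau_l^{-3}/n_l\le C_0\tau\sum_{l\ge1}l^{-2}.$$
The oracle calls are unchanged. The arguments of section 4 thus produce an unbiased estimator with bounded variance.

Only boundedly many values of $\tau$ occur, so a correction at level $l$ now takes at most $Cl^28^l$ evaluations. For an integer $L\ge1$, assign these evaluations the fictitious charge
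$$\min\{l^28^l/L^3,\ 8^L\},$$
and charge all other operations as before. The expected charge for the evaluations in one use of Lemma 5 is at most
$$\sum_{l\le L}l^2/L^3+\sum_{l>L}8^{L-l}\le2.$$
The cost analysis of sections 3 and 4 therefore bounds the expected charge of a run by a constant $C_2\ge1$ that does not depend on $L$.

A batch of $n$ runs has charge at most $8C_2n$ with probability at least $7/8$. Take the smallest $L$ with $8^L>8C_2n$. On this event no correction is charged $8^L$, so the real cost is at most $CL^3n$. Stop any batch that would exceed this cost. Taking $n$ of order $\varepsilon^{-2}$ and the median of $O(\log(2/\delta))$ batches, as in section 4.3, gives the stated bound. ∎

## References

A. Andoni, R. Krauthgamer, and Y. Pogrow. On solving linear systems in sublinear time. *ITCS*, 2019.

S. Athey and D. Nekipelov. A structural model of sponsored search advertising auctions. Working paper, 2010.

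C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. Preprint, 2023.

J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

S. Bonhomme, K. Jochmans, and M. Weidner. A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, 2024 (revised 2026).

G. Booth, A. Thom, and A. Alavi. Fermion Monte Carlo without fixed nodes. *Journal of Chemical Physics*, 131, 2009.

L. Bottou, J. Peters, J. Quiñonero-Candela, D. Charles, D. M. Chickering, E. Portugaly, D. Ray, P. Simard, and E. Snelson. Counterfactual reasoning and learning systems. *Journal of Machine Learning Research*, 14, 2013. arXiv:1209.2355.

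Saanvi Chawla and V. Syrgkanis. The double diagonal estimator: reducing bias in two-sided marketplace experiments. arXiv:2610.41294, 2026.

Shuchi Chawla, J. Hartline, and D. Nekipelov. A/B testing of auctions. *ACM EC*, 2016.

G. Forsythe and R. Leibler. Matrix inversion by a Monte Carlo method. *Mathematical Tables and Other Aids to Computation*, 4, 1950.

J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos, and M. Valko. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.

R. Johari, H. Li, I. Liskovich, and G. Weintraub. Experimental design in two-sided platforms: an analysis of bias. *Management Science*, 68, 2022.

M. Kearns, Y. Mansour, and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49, 2002.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

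L. Liao and C. Kroer. Statistical inference and A/B testing for first-price pacing equilibria. *ICML*, 2023.

L. Lin, F. Su, W. Mou, P. Ding, and M. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909, 2024.

E. Munro, X. Kuang, and S. Wager. Treatment effects in market equilibrium. *American Economic Review*, 115, 2025.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

G. Schulz. Iterative Berechnung der reziproken Matrix. *Zeitschrift für Angewandte Mathematik und Mechanik*, 13, 1933.

Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.

S. Wager and K. Xu. Experimenting in equilibrium. *Management Science*, 67, 2021.

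Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 2016.
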